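\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\nn}{\mathbf{N}}
\newcommand{\sss}{\mathbin{\mathbf{S}}}
\newcommand{\kk}{\mathbf{K}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\dep}{\mathrm{dp}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Non-Transitive Temporal Logic, Voted Knowledge,
Limits of Algorithms for Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Voted Knowledge in Non-Transitive Temporal Logic}
\institute{}
\maketitle

\begin{abstract}
Rybakov showed that admissibility of inference rules is decidable in the
non-transitive temporal logic $LTL_{Past,m}$, and asked what happens when
knowledge operations are nested over the separate valuations of several
agents. We study such logics with operations of unanimous and voted
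knowledge, for an arbitrary non-empty set $Q$ of voting schemes ``at least
$q$ out of $n$ agents''. For every fixed $m\ge1$, admissibility is
PSPACE-complete if $Q$ is finite, and EXPSPACE-complete if $Q$ is infinite
but has only finitely many schemes with $1<q<n$. In all other cases it is
{\bf undecidable}, even for rules in one variable without coefficients. In
particular, simple majority among arbitrarily many agents gives a
coNP-complete logic whose admissible rules have no recursively enumerable
basis. With non-uniform intransitivity, the logic itself is decidable
exactly when $Q$ has finitely many schemes with $1<q<n$, and admissibility
is undecidable for every infinite $Q$.
\end{abstract}

\noindent{\bf Keywords:} non-transitive time, knowledge operations, voting,
admissible rules, undecidability

\section{Introduction}

Reasoning about time usually assumes that whatever can be inspected from an
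accessible moment can also be inspected now. Human memory and stored
protocols do not behave in this way. This led Rybakov \cite{src} to
non-transitive versions of the linear temporal logic $LTL$, in which time is
directed to the past and {\em Since} sees only a finite interval. In
$LTL_{Past,m}$ all these intervals have length $m$. In $LTL_{Past}$ their
lengths may vary.

Knowledge is traditionally modelled by one modality for each agent (cf.\
Fagin et al.\ \cite{fhmv}). Section~6 of \cite{src} takes another route and
gives each agent its own valuation. In approach (iv) of that section a
statement is accepted by a vote, with a quota left open to negotiation. In
approach (v) it is known if it is true under the valuations of all agents.
Finding a decision procedure for nested knowledge operations, with the
agents' valuations and the derived valuation present together, is posed
there as an open problem (cf.\ also \cite{note,ry15}). Multi-valuation
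temporal logics were then studied by Rybakov \cite{ry16,ry18,ry20}. In
particular, \cite{ry16} decides a logic with non-uniform intransitivity, and
admissibility for the uniform one. Protsenko and Rybakov \cite{pr} decide
satisfiability in a logic with an operation of majority opinion. To our
knowledge, the number of agents is fixed in advance throughout this line of
work.

Admissibility is decidable in intuitionistic logic, in many transitive modal
logics and in $LTL$ (Rybakov \cite{book,ry08}). Chagrov \cite{ch}
constructed a decidable modal logic with undecidable admissibility. Wolter
and Zakharyaschev \cite{wz} proved undecidability for the basic modal logic
with the universal modality, and a recent preprint of Pawlowski \cite{paw}
does so without that modality.

When the number of agents is not bounded, unanimous knowledge is a universal
quantifier, and one comes close to one-variable first-order temporal logic.
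Over the natural numbers that logic is decidable and EXPSPACE-complete
(Hodkinson et al.\ \cite{hwz,hkkwz}). The closest earlier lower bound is due
to Hampson and Kurucz \cite{hk}: its satisfiability problem becomes
undecidable when the quantifier ``exactly one'' is added. Their language
has an unbounded operation ``eventually'' and exact counting. A logic over
$LTL_{Past,m}$ with a majority vote has neither.

In this paper we determine for which quotas the main theorem of \cite{src}
survives the nesting of knowledge. Let $Q$ be any non-empty set of voting
schemes ``at least $q$ out of $n$'', and call a scheme {\em proper} if
$1<q<n$. Our main result, Theorem~\ref{main}, says that with uniform
intransitivity {\em admissibility is decidable if and only if $Q$ contains
only finitely many proper schemes}, and it gives the exact complexity in the
decidable cases. So, for large groups of agents, only unanimity and its dual
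allow an algorithm. For non-uniform intransitivity we show that the same
condition characterizes decidability of the logic itself
(Theorem~\ref{sat}). This answers the question on nested knowledge for every
$Q$. We also show that with non-uniform intransitivity and unboundedly many
agents, even unanimity makes admissibility undecidable
(Theorem~\ref{nonuni}).

We start with the models and their motivation. Then we give a semantic
criterion for admissibility and derive the algorithms from it. The main
technical step is a simulation of counter machines by votes, which is
available for every infinite set of proper schemes. After that we turn to
non-uniform time, and we finish with applications to majority voting. No
result of \cite{src} is used in the proofs.

\section{Preliminary information}

Temporal formulas are built from letters by the Boolean connectives
(including $\top$ and $\bot$), the unary operation $\nn$ (next) and the
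binary operation $\sss$ (since). We add unary operations $\kk$ (true for all
agents) and $\mm$ (accepted by the vote). We put
$\Diamond\alpha:=\top\sss\alpha$, $\Box\alpha:=\neg\Diamond\neg\alpha$ and
$[n]:=\{1,\dots,n\}$. The {\em depth} $\dep(\alpha)$ is the maximal nesting
of $\nn$ and $\sss$ in $\alpha$.

Premises can be joined by conjunction, so we write rules as $\varphi/\psi$.
Such a rule is {\em admissible} in a logic $L$ if $\sigma\varphi\in L$
implies $\sigma\psi\in L$ for every substitution $\sigma$. All letters may
be substituted; there are no coefficients.

A {\em counter machine} $P$ has two counters, control states $0,\dots,h$
with $h>0$, and transitions $(s,\op,s')$. Here $\op$ is $\mathrm{inc}_j$,
$\mathrm{dec}_j$ or $\mathrm{zero}_j$, with $j\in\{1,2\}$. An increment is
always enabled, a decrement is enabled when counter $j$ is positive, and a
zero test when it is $0$. No transition leaves $h$. Every other control
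state has either one outgoing transition $\mathrm{inc}_j$, or two outgoing
transitions $\mathrm{dec}_j$, $\mathrm{zero}_j$ with the same $j$ and
different targets. By adding states we may assume that always
$s'\notin\{0,s\}$. The machine starts in $0$ with empty counters and
{\em halts} if it reaches $h$.

We use Savitch's theorem and the following classical facts.
\begin{itemize}
\item Halting is $\Sigma^0_1$-complete, for counter machines and for Turing
machines started on the empty tape \cite{mi}.
\item It is decidable whether a monadic second-order (MSO) sentence, in the
language with $<$ and unary predicates, is true in some finite labelled
linear order \cite{bu}.
\end{itemize}

\section{Multi-agent models with non-transitive time and voting}

\begin{definition}
A {\bf frame} is a function $f:\mathbb N\to\mathbb N$ with $f(a)>a$ and
$f(a+1)>f(a)$ for all $a$. The {\bf uniform frame} with measure $m\ge1$ is
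$f(a)=a+m$.
\end{definition}

These are the frames of \cite{src}: the state $a$ sees the interval
$[a,f(a)]$.

\begin{definition}
A {\bf voting scheme} is a pair $(n,q)$ with $1\le q\le n$. It is
{\bf proper} if $1<q<n$. A {\bf model} consists of a frame $f$, a scheme
$(n,q)$, and valuations $V_1,\dots,V_n$ of the letters in $\mathbb N$.
\end{definition}

\begin{definition}
The set $\val\alpha_a\subseteq[n]$ of agents for which $\alpha$ is true at
the state $a$ is computed as usual for Boolean connectives, and otherwise by
\[
\begin{array}{lcl}
i\in\val{p}_a&\iff&a\in V_i(p),\\
i\in\val{\nn\alpha}_a&\iff&i\in\val\alpha_{a+1},\\
i\in\val{\alpha\sss\beta}_a&\iff&\exists b\in[a,f(a)]\ \bigl(i\in\val\beta_b
 \text{ and }\forall c\in[a,b)\ i\in\val\alpha_c\bigr),\\
i\in\val{\kk\alpha}_a&\iff&\val\alpha_a=[n],\\
i\in\val{\mm\alpha}_a&\iff&\val\alpha_a\text{ has at least $q$ elements}.
\end{array}
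\]
We say that $\alpha$ {\bf holds} at $a$ if it is true at $a$ for all agents.
\end{definition}

\begin{definition}
Let $Q$ be a non-empty set of schemes. The logic $L(Q)$ consists of the
formulas that hold at all states of all models with a scheme from $Q$. The
logic $L_m(Q)$ is defined in the same way, using only the uniform frame with
measure $m$.
\end{definition}

In all decision problems, $Q$ and $m$ are fixed. For $Q=\{(1,1)\}$ both
$\kk$ and $\mm$ are the identity, and we recover $LTL_{Past}$ and
$LTL_{Past,m}$. The operation $K_\psi\varphi$ of approach (v) in \cite{src}
is $\kk(\varphi\sss\psi)$; conversely, $\kk\varphi$ is $K_\varphi\varphi$.
The voted value of a letter $p$ in approach (iv) is $\mm p$. Closure under
substitution then requires $\mm\alpha$ for all formulas $\alpha$.

Three observations follow by induction on formulas.
\begin{description}
\item[(O1)] Given a model $\cm$ and a substitution $\sigma$, let
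$\cm^\sigma$ give each letter $x$ the values of $\sigma x$ in $\cm$. Then
every $\alpha$ has in $\cm^\sigma$ the values of $\sigma\alpha$ in $\cm$.
\item[(O2)] The states $\ge a$ of a model form a model after renumbering.
The set $\val\alpha_a$ depends only on the scheme, and on the valuations and
the relation $c\le f(b)$ inside the interval $[a,f^{\dep(\alpha)}(a)]$.
\item[(O3)] Adding a copy of an agent does not change the truth of formulas
without $\mm$.
\end{description}

\section{Why the number of agents should not be fixed}

{\bf View (i)}. {\em Protocols.} A voting protocol is written once, with a
quota such as one half or two thirds, and is then run with any number of
participants. Rules for reasoning about it should be correct for all these
numbers at once.

\smallskip\noindent
{\bf View (ii)}. {\em Negotiated quotas.} The schemes $(n,q)$ are exactly
the non-constant monotone yes/no procedures that treat all agents alike. To
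cover every outcome of a negotiation about the quota, we assume nothing
about $Q$, not even that it is computable.

\smallskip\noindent
{\bf View (iii)}. {\em Expressive power.} For one fixed scheme, $\kk$ and
$\mm$ can be written out as Boolean combinations, using $n$ copies of each
letter. Voting is more than an abbreviation only when $n$ is unbounded.

\section{Admissible rules, a criterion, deciding algorithms}

In this section and the next one, time is uniform. A {\em $\mathbb Z$-model}
is defined like a model, with the set of states $\mathbb Z$ and $f(a)=a+m$.

\begin{definition}
Let $X$ be the set of letters of a rule $\varphi/\psi$. A {\bf witness} for
this rule is a $\mathbb Z$-model in which
\begin{enumerate}
\item $\varphi$ holds at all states, and $\psi$ is false at some state for
some agent;
\item for some $g\subseteq X$, called the {\bf background}, the following is
true at all but finitely many states $a$: $\val x_a=[n]$ for $x\in g$, and
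$\val x_a=\emptyset$ for $x\in X\setminus g$.
\end{enumerate}
\end{definition}

The next proof writes a prescribed block next to isolated occurrences of a
pattern. This is a simple form of the marker method of symbolic dynamics
(cf.\ \cite{lm}). Our pattern also has to certify that the agents can be
grouped so as to imitate a given scheme.

\begin{lemma}\label{crit}
A rule is not admissible in $L_m(Q)$ iff it has a witness with a scheme
from $Q$.
\end{lemma}

\begin{proof}
Let $\sigma\varphi\in L_m(Q)$, and let $\sigma\psi$ fail at a state $a$ of a
model with a scheme from $Q$. Keep the valuations on
$[a,a+m\,\dep(\sigma\psi)]$ and make all letters false at all other
integers. By (O2), in the resulting $\mathbb Z$-model $\cm$ the formula
$\sigma\psi$ still fails at $a$, and $\sigma\varphi$ holds everywhere. At
all but finitely many states, $\sigma x$ has the same value as in the model
where all letters are false everywhere. That value depends neither on the
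state nor on the agent. So $\cm^\sigma$ is a witness.

Conversely, let $\cw$ be a witness with scheme $(n,q)\in Q$ and background
$g$. After a shift, some interval $[0,\ell]$ contains a state where $\psi$
fails and all states that differ from the background. Put
$d:=m\,\dep(\varphi)$. Take Boolean formulas $\rho_1,\dots,\rho_n$ which are
satisfiable, pairwise incompatible and jointly exhaustive, and a letter $p$
not occurring in them. For $A\subseteq[n]$ let
$\rho_A:=\bigvee_{j\in A}\rho_j$. Define
\[
\tau:=\mm p\wedge\bigwedge_{|A|\ge q}\mm\rho_A\wedge
\bigwedge_{|A|<q}\neg\mm\rho_A,
\qquad
\tau^*:=\tau\wedge\bigwedge_{k=1}^{\ell+d}\neg\nn^k\tau .
\]
Let $A(x,t)$ be the set $\val x_t$ in $\cw$. Let $g_x$ be $\top$ if
$x\in g$, and $\bot$ otherwise. Put
\[
\sigma x:=\bigvee_{t=0}^{\ell}\nn^{\ell-t}\bigl(\tau^*\wedge\rho_{A(x,t)}\bigr)
\ \vee\ \Bigl(g_x\wedge\bigwedge_{t=0}^{\ell}\neg\nn^{\ell-t}\tau^*\Bigr).
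\]

Consider a model on the uniform frame with any scheme $(n',q')$. The truth
of $\tau^*$ does not depend on the agent. Call $b$ an {\em anchor} if
$\tau^*$ holds at $b$, and call $[b-\ell,b]$ its {\em block}. Distinct
anchors are more than $\ell+d$ apart, so an interval $[a,a+d]$ meets at most
one block. Outside the blocks, $\sigma x$ has the value $g_x$. We show that
$\sigma\varphi$ holds at every state $a$.

Suppose that $[a,a+d]$ meets no block. In every scheme, $\kk$ and $\mm$ act
as the identity on values common to all agents. Hence $\sigma\varphi$ has at
$a$ the value that $\varphi$ has at the states $>\ell$ of $\cw$, and so it
holds.

Suppose that $[a,a+d]$ meets the block of $b$. Define $\pi:[n']\to[n]$ by
$\pi(i)=j$ iff $i\in\val{\rho_j}_b$. Since $\tau$ holds at $b$,
\begin{equation}\label{minor}
|\pi^{-1}(A)|\ge q'\iff|A|\ge q\qquad\text{for all }A\subseteq[n].
\end{equation}
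The map $\pi$ is onto: given $j$, apply (\ref{minor}) to $A$ and to
$A\cup\{j\}$, where $|A|=q-1$ and $j\notin A$. We claim that
\[
\val{\sigma\alpha}_c=\pi^{-1}\bigl(\val{\alpha}^{\cw}_{c-b+\ell}\bigr)
\quad\text{whenever }[c,c+m\,\dep(\alpha)]\subseteq[a,a+d].
\]
For letters this follows from the definition of $\sigma$, both inside and
outside the block. The Boolean and temporal steps are computed agent by
agent. The step for $\mm$ is (\ref{minor}), and the step for $\kk$ uses that
$\pi$ is onto. Taking $\alpha=\varphi$ and $c=a$, we see that
$\sigma\varphi$ holds at $a$. Thus $\sigma\varphi\in L_m(Q)$.

Finally, take the scheme $(n,q)$. Let $p$ hold at $\ell$ and be false
elsewhere, and let $\rho_j$ be true at $\ell$ for the agent $j$. Then $\ell$
is the only anchor, and at all states $\ge0$ each $\sigma x$ has the values
of $x$ in $\cw$. So $\sigma\psi\notin L_m(Q)$.\qed
\end{proof}

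To search for witnesses we use types, as in the quasimodel technique of
\cite{hwz}. Put $\alpha\sss_0\beta:=\beta$ and
$\alpha\sss_{k+1}\beta:=\beta\vee(\alpha\wedge\nn(\alpha\sss_k\beta))$, and
replace $\sss$ by the equivalent $\sss_m$ throughout the rule
$\varphi/\psi$. The set $\Sigma$ of distinct subformulas of the result has
size linear in the original rule.

A {\em type} is a subset of $\Sigma$ that contains $\varphi$ and respects
the Boolean connectives. Write $t\to t'$ if
$\nn\alpha\in t\Leftrightarrow\alpha\in t'$ for all $\nn\alpha\in\Sigma$.
For $g\subseteq X$, let $t_g$ consist of the formulas of $\Sigma$ that are
true under the assignment $g$ when $\nn,\kk,\mm$ are erased. In a witness
with background $g$, all agents have the type $t_g$ at all but finitely many
states. Note that $t_g\to t_g$.

\begin{lemma}\label{upper}
(i) It is decidable whether a given rule has a witness with a given scheme.
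For a fixed scheme this problem is in PSPACE.

(ii) Let $Q$ be an infinite set of schemes $(n,n)$, or an infinite set of
schemes $(n,1)$. Then the existence of a witness with a scheme from $Q$ is
in EXPSPACE.
\end{lemma}

\begin{proof}
(i) A {\em node} is a tuple $(t_1,\dots,t_n)$ of types satisfying two
conditions for each $i$. A formula $\kk\alpha\in\Sigma$ is in $t_i$ iff
$\alpha$ is in all components. A formula $\mm\alpha\in\Sigma$ is in $t_i$
iff $\alpha$ is in at least $q$ components. Edges are given by $\to$ in each
component.

A witness yields a closed walk which starts at a node $(t_g,\dots,t_g)$ and
visits a node with a component omitting $\psi$. Conversely, extend such a
walk in both directions by repeating $(t_g,\dots,t_g)$, and read the
valuations off the types. By induction, $\alpha\in\Sigma$ is true for an
agent iff it belongs to that agent's type. So we obtain a witness. The graph
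is finite. For fixed $n$ its nodes have polynomial size, and the walk can be
guessed node by node.

(ii) Now a node is a non-empty set $\Theta$ of types. For $t\in\Theta$ we
require $\kk\alpha\in t\Leftrightarrow\alpha\in\bigcap\Theta$. For
$\mm\alpha$ we require the same in the case of the schemes $(n,n)$, and we
use $\bigcup\Theta$ in the case of the schemes $(n,1)$. There is an edge
from $\Theta$ to $\Theta'$ if every type in $\Theta$ has a $\to$-successor
in $\Theta'$ and every type in $\Theta'$ has a $\to$-predecessor in
$\Theta$.

The sets of types realized in a witness give a closed walk from $\{t_g\}$
through a node containing a type without $\psi$. Conversely, take such a
walk. For each position and each type at that position, choose a
$\to$-sequence along the whole walk that passes through this type. Take
these finitely many sequences as agents, and repeat one of them until the
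number of agents is that of a scheme in $Q$. This gives a walk as in (i).
Nodes have exponential size, so the search is in EXPSPACE.\qed
\end{proof}

The matching lower bounds adapt standard encodings (cf.\ \cite{sc,hkkwz}).

\begin{lemma}\label{lower}
Admissibility in $L_m(Q)$ is PSPACE-hard. If $Q$ is infinite, it is
EXPSPACE-hard.
\end{lemma}

\begin{proof}
Both classes are closed under complement. So it suffices to reduce
acceptance by a deterministic space-bounded Turing machine to the existence
of a witness. We assume that the head moves at every step.

For polynomial space, code configurations by assignments to polynomially
many letters, so that the all-false assignment is not a code. The premise
says: if the present assignment codes a non-accepting configuration, then
this configuration has a successor, and the next assignment codes it. The
conclusion says that the present assignment does not code the initial
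configuration. An accepting run, written for all agents on the empty
background, is a witness. Conversely, in a witness the agent that refutes
the conclusion follows the run. Its assignment cannot change forever, so the
run accepts.

For space $2^k$, with $k$ polynomial in the input, use letters $z$ for the
control states and for the $k$ bits of the head position. The premise
contains $z\leftrightarrow\kk z$ for these letters, and says that at most
one control state is on. Further letters give each agent a $k$-bit address
and a tape symbol. Whenever a non-accepting control state is on, the premise
requires that:
\begin{itemize}
\item this control state is not rejecting, and some agent's address equals
the head position (written with $\neg\kk\neg$);
\item for every such agent, the next control state, the next head position
and the agent's next symbol are those prescribed for its present symbol;
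\item all other agents keep their symbols, and all agents keep their
addresses.
\end{itemize}
The conclusion is $\neg\kk\iota$. Here $\iota$ says that the control state
and the head position are initial, and that the agent's symbol is the
initial content of the cell with its address. The rule has polynomial size.

Start at a state of a witness where $\iota$ holds. By induction, until
acceptance the control state and the head position are correct, and each
agent holds the correct content of its cell. As before, the run must accept.
Conversely, an accepting run gives a witness for any scheme with $n\ge2^k$,
and an infinite $Q$ contains such a scheme.\qed
\end{proof}

\section{Counting by votes, undecidability of admissibility}

Let $P$ be a counter machine, and take a letter $z_s$ for each control
state. Given formulas $\mathrm{Init}$ and $\Phi_{\op}$ in other letters, let
$\varphi_P$ be the conjunction of
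\[
\begin{array}{lll}
\text{(C1)}\quad&z_s\leftrightarrow\mm z_s,\quad\neg(z_s\wedge z_{s'})
 &\quad\text{for all }s\text{ and all }s'\ne s,\\
\text{(C2)}&z_0\to\mathrm{Init},&\\
\text{(C3)}&z_s\to\bigvee\{\nn z_{s'}:(s,\op,s')\text{ is a transition}\}
 &\quad\text{for }s\ne h,\\
\text{(C4)}&z_s\wedge\nn z_{s'}\to\Phi_{\op}
 &\quad\text{for each transition }(s,\op,s').
\end{array}
\]
Where (C1) holds, all agents agree on the letters $z_s$.

\begin{lemma}\label{sim}
Let $Q$ contain infinitely many proper schemes. Then $\mathrm{Init}$ and
$\Phi_{\op}$ can be chosen, using only Boolean connectives, $\nn$ and $\mm$,
so that every machine $P$ satisfies (A) and (B).
\begin{description}
\item[(A)] Suppose that $P$ does not halt, and let $s_0,s_1,\dots$ be the
control states of its run. In a model or $\mathbb Z$-model with a scheme
from $Q$, let $\varphi_P$ hold on $[a,b]$, and let $z_0$ be true at $a$ for
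some agent. Then $z_{s_t}$ holds at $a+t$ for $0\le t\le b-a$.
\item[(B)] Suppose that $P$ halts after $T$ steps. Then there is a
$\mathbb Z$-model with a scheme from $Q$ in which $\varphi_P$ holds
everywhere, $z_0$ holds at $0$, $z_h$ holds at $T$, and all letters are
false outside $[0,T]$.
\end{description}
\end{lemma}

\begin{proof}
Write $\#\alpha$ for the number of agents for which $\alpha$ is true at the
state under discussion, and $v_1,v_2$ for the counter values of $P$.

For (A) we shall give an invariant linking the model at $a+t$ with $v_1,v_2$
at step $t$. If $z_{s_t}$ holds at $a+t<b$, then by (C1), (C3) and (C4)
there is a transition $(s_t,\op,s')$ such that $\Phi_{\op}$ holds at $a+t$
and $z_{s'}$ holds at $a+t+1$. Only one transition is enabled in a
configuration. So it suffices to check that $\mathrm{Init}$ establishes the
invariant, and that $\Phi_{\op}$ forces $\op$ to be enabled and preserves
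the invariant.

For (B) we write the control states of the run on $[0,T]$, and make all
letters false elsewhere. It then suffices to make $\mathrm{Init}$ hold at
$0$, and to make $\Phi_{\op}$ hold at each $t<T$ for the operation performed
at step $t$.

Put $w(n,q):=\min(q,\,n+1-q)$. A scheme is proper iff $w(n,q)\ge2$.

\medskip\noindent
{\bf Case 1: $w$ is unbounded on $Q$.} Here a vote need not be able to
recognize a single agent. But it can certify a strict inequality. Define
\[
\alpha\succ\beta\ :=\ \neg(y\wedge\beta)\wedge\mm(\alpha\vee y)\wedge
\neg\mm(\beta\vee y),
\]
with a new letter $y$ for each occurrence of $\succ$. If this formula holds
at a state, then $\#\alpha+\#y\ge q>\#\beta+\#y$. So $\#\alpha>\#\beta$,
whatever the scheme is.

Conversely, suppose that $\#\alpha>\#\beta$ and
$\#(\alpha\vee\beta)<w(n,q)$. Then $\#\alpha<q$, and at least $q$ agents
satisfy neither $\alpha$ nor $\beta$. Make $y$ true for exactly $q-\#\alpha$
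of these agents. Then $\alpha\succ\beta$ holds.

We measure counters in units given by a fixed group of agents $u$. For
counter $j$ we keep an estimate from above, $o_j$, and an estimate from
below, $l_j$. Put
\begin{align*}
E_j&:=(o_j\leftrightarrow\nn o_j)\wedge(l_j\leftrightarrow\nn l_j),\\
\Delta_j&:=E_{3-j}\wedge(u\leftrightarrow\nn u)\wedge
 \neg\bigl(u\wedge(o_j\vee l_j\vee\nn o_j\vee\nn l_j)\bigr),\\
\mathrm{Init}&:=(u\succ l_1)\wedge(u\succ l_2),\\
\Phi_{\mathrm{inc}_j}&:=\Delta_j\wedge\bigl(\nn o_j\succ(o_j\vee u)\bigr)
 \wedge\bigl((l_j\vee u)\succ\nn l_j\bigr),\\
\Phi_{\mathrm{dec}_j}&:=\Delta_j\wedge(l_j\succ u)\wedge
 \bigl((\nn o_j\vee u)\succ o_j\bigr)\wedge
 \bigl(l_j\succ(\nn l_j\vee u)\bigr),\\
\Phi_{\mathrm{zero}_j}&:=\Delta_j\wedge(u\succ o_j)\wedge E_j .
\end{align*}

{\em Proof of (A).} Let $U$ be $\#u$ at the state $a$. The invariant is
\[
\#u=U,\qquad\#o_j\ge v_jU,\qquad\#l_j<(v_j+1)U\qquad(j=1,2).
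\]
It is established by $\mathrm{Init}$, which also gives $U>0$. The conjunct
$\Delta_j$ keeps $u$ and the other counter unchanged, and makes the
displayed unions with $u$ disjoint.
\begin{itemize}
\item $\Phi_{\mathrm{inc}_j}$ gives $\#\nn o_j>\#o_j+U\ge(v_j+1)U$ and
$\#\nn l_j<\#l_j+U<(v_j+2)U$.
\item $\Phi_{\mathrm{dec}_j}$ gives $U<\#l_j<(v_j+1)U$, so $v_j\ge1$. It
also gives $\#\nn o_j>\#o_j-U\ge(v_j-1)U$ and $\#\nn l_j<\#l_j-U<v_jU$.
\item $\Phi_{\mathrm{zero}_j}$ gives $v_jU\le\#o_j<U$, so $v_j=0$. Both
estimates are kept.
\end{itemize}

{\em Proof of (B).} Put $U:=T+2$ and choose $(n,q)\in Q$ with $w(n,q)>U^2$.
On $[0,T]$ let $u$ be true for the agents $1,\dots,U$. At the state $t$, let
$e_j\le T$ be the number of increments and decrements of counter $j$ made so
far. Let $o_j$ and $l_j$ be true on initial segments of the sequence
$U+1,U+2,\dots$, with
\[
\#o_j=v_jU+e_j,\qquad\#l_j=(v_j+1)U-1-e_j .
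\]
Both numbers lie in $[0,(T+1)U)$, so only agents from $[U^2]$ are used. The
conjuncts $\Delta_j$ and $E_j$ hold where they are required. The
inequalities in $\mathrm{Init}$, and those relating a state to the next one,
hold with difference $1$. At a decrement we have $\#l_j\ge2U-1-T>U$. At a
zero test we have $\#o_j\le T<U$. As $U^2<w(n,q)$, the letters $y$ can be
chosen to certify all these inequalities.

\medskip\noindent
{\bf Case 2: $w$ is bounded on $Q$.} Let $k$ be the largest value that $w$
takes infinitely often on $Q$. By the hypothesis, $k\ge2$. Only finitely
many schemes in $Q$ have $w>k$. So we can fix $\nu\ge2k$ such that
$w(n,q)\le k$ for all $(n,q)\in Q$ with $n\ge\nu$.

Under the scheme $(n,q)$, the operation $\neg\mm\neg$ is the vote with quota
$n+1-q$, and this change preserves $w$. Using $\neg\mm\neg$ in place of
$\mm$ if necessary, we may therefore assume that $(n,k)\in Q$ for infinitely
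many $n$.

Take letters $u_1,\dots,u_\nu$ and put $u_A:=\bigvee_{i\in A}u_i$ for
$A\subseteq[\nu]$. Define
\[
\mathrm{Cal}:=\bigwedge_{i\ne i'}\neg(u_i\wedge u_{i'})\wedge
\bigwedge_{|A|=k}\mm u_A\wedge\bigwedge_{|A|=k-1}\neg\mm u_A .
\]
Suppose that $\mathrm{Cal}$ holds at a state of a model with scheme
$(n,q)\in Q$. We claim that $q=k$ and that $\#u_i=1$ for all $i$.

Each group $u_i$ changes the outcome of some vote, so it is non-empty. Hence
$n\ge\nu$, and $w(n,q)\le k$. A union of $k$ groups contains at least $q$
agents and misses at least $\nu-k\ge k$ agents. So $n+1-q>k$, and therefore
$q=w(n,q)\le k$. A union of $k-1$ groups contains at least $k-1$ and fewer
than $q$ agents. So $q=k$, and each such union has exactly $k-1$ agents.
Since $k\ge2$, the claim follows. Consequently, if
\[
\mathrm{One}(\alpha):=\mathrm{Cal}\wedge\neg(\alpha\wedge u_{[\nu]})\wedge
\mm(\alpha\vee u_{[k-1]})\wedge\neg\mm(\alpha\vee u_{[k-2]})
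\]
holds at a state, then $\#\alpha=1$ there.

Now counters can be represented by sets, as in Hampson and Kurucz \cite{hk}.
Let $E_j:=c_j\leftrightarrow\nn c_j$ and
$\mathrm{Init}:=\neg c_1\wedge\neg c_2$, and put
\begin{align*}
\Phi_{\mathrm{inc}_j}&:=E_{3-j}\wedge(c_j\to\nn c_j)\wedge
 \mathrm{One}(\nn c_j\wedge\neg c_j),\\
\Phi_{\mathrm{dec}_j}&:=E_{3-j}\wedge(\nn c_j\to c_j)\wedge
 \mathrm{One}(c_j\wedge\neg\nn c_j),\\
\Phi_{\mathrm{zero}_j}&:=E_{3-j}\wedge\neg c_j\wedge\neg\nn c_j .
\end{align*}
These formulas force $\#c_j$ to grow by one, to drop by one, and to be and
remain $0$, respectively. So (A) holds with the invariant $\#c_j=v_j$. For
(B), take $(n,k)\in Q$ with $n\ge\nu+T$. On $[0,T]$ let $u_i$ be true for
the agent $i$ only, and let $c_j$ be true for the agents
$\nu+1,\dots,\nu+v_j$.\qed
\end{proof}

\begin{lemma}\label{one}
Let $Q$ contain infinitely many proper schemes. From $P$ one can compute a
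rule in one variable, using only Boolean connectives, $\nn$ and $\mm$, which
is admissible in $L_m(Q)$ iff $P$ does not halt.
\end{lemma}

\begin{proof}
All witnesses in this proof have schemes from $Q$. Consider first
$\mathbf r:=\varphi_P/\neg z_0$. If $P$ halts, (B) gives a witness with the
empty background. If $P$ does not halt, there is no witness. Indeed, by (A)
the letters $z_s$ would follow the run forever, and $s_{t+1}\ne s_t$ for all
$t$, so they would never return to a background.

Let $x_1,\dots,x_k$ be the letters of $\mathbf r$, and put $\lambda:=2k+3$.
Obtain $\mathbf r^*$ by replacing each $\nn$ by $\nn^\lambda$, and then each
$x_j$ by
\[
x_j^*:=x\wedge\nn x\wedge\nn^{2j+1}x .
\]
Suppose that a witness for $\mathbf r^*$ refutes the conclusion at $a$. Give
$x_j$ at $t$ the value of $x_j^*$ at $a+\lambda t$. This is a witness for
$\mathbf r$, so $P$ halts.

Conversely, take the witness from (B). For each agent and each $t\in[0,T]$,
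let the values of $x$ on $[\lambda t,\lambda(t+1))$ be
\[
1,\ 1,\ 0,\ x_1,\ 0,\ x_2,\ 0,\ \dots,\ x_k,\ 0,
\]
where $x_j$ stands for that agent's value of $x_j$ at $t$. Let $x$ be false
elsewhere. Then $x_j^*$ has at $\lambda t$ the value of $x_j$ at $t$, for
all $t\in\mathbb Z$. On the other residue classes modulo $\lambda$, all
$x_j^*$ are false. The translated premise holds there too, because
$\varphi_P$ holds when all letters are false. So $\mathbf r^*$ has a
witness. It remains to apply Lemma~\ref{crit}.\qed
\end{proof}

From Lemmas \ref{crit}--\ref{one} we obtain the main result.

\begin{theorem}\label{main}
Let $m\ge1$ and let $Q$ be a non-empty set of voting schemes. Admissibility
in $L_m(Q)$ is
\begin{enumerate}
\item PSPACE-complete, if $Q$ is finite;
\item EXPSPACE-complete, if $Q$ is infinite and has only finitely many
proper schemes;
\item $\Pi^0_1$-hard, if $Q$ has infinitely many proper schemes. This is so
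already for rules in one variable without $\sss$ and $\kk$. If in addition
$Q$ is recursively enumerable, the problem is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases 1 and 2, $Q$ is a finite union of single schemes and of sets as in
Lemma~\ref{upper}(ii). So Lemmas \ref{crit} and \ref{upper} give the upper
bounds, and Lemma~\ref{lower} gives the lower bounds. Hardness in case 3 is
Lemma~\ref{one}. If $Q$ is recursively enumerable, then so are the
non-admissible rules, by Lemmas \ref{crit} and \ref{upper}(i).\qed
\end{proof}

The substitution built in Lemma~\ref{crit} contains neither $\sss$ nor
$\kk$. Hence case 3 remains true when these operations are removed from the
language altogether.

\section{Non-uniform intransitivity, satisfiability, admissible rules}

\begin{lemma}\label{mso}
If $Q$ has only finitely many proper schemes, then $L(Q)$ is decidable.
\end{lemma}

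\begin{proof}
We decide whether a formula $\varphi$ of depth $d$ can be true at the state
$0$ for some agent. By (O2) we may cut a frame down to the finite set
$[0,f^{d+1}(0))$, with its order and the relation
$aRb\Leftrightarrow a\le b\le f(a)$. Formulas $\nn\alpha$ are declared false
at the last state. Call these structures {\em $d$-cuts}.

We first show that MSO satisfiability over $d$-cuts is decidable. Divide a
$d$-cut into rows $I_j:=[f^j(0),f^{j+1}(0))$, $0\le j\le d$. Give
$a\in I_j$ the {\em column} $f^{d-j}(a)\in I_d$, and let $C_j$ be the set of
columns of the states in $I_j$. Then
$C_0\subseteq\dots\subseteq C_d=I_d$, and $C_0$ contains the least column.
As $f$ is strictly increasing, the states correspond to the pairs $(j,c)$
with $c\in C_j$, ordered lexicographically, and
\[
(j,c)\,R\,(j',c')\iff(j'=j\text{ and }c'\ge c)\ \text{ or }\
(j'=j+1\text{ and }c'\le c).
\]
Conversely, every such chain of subsets of a finite linear order $C_d$ comes
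from a frame. Number the pairs lexicographically from $0$, put
$f(j,c):=(j+1,c)$ for $j<d$, and put $f(a):=a+|C_d|$ from the first state of
row $d$ on. A set of states is a $(d+1)$-tuple of sets of columns. So MSO
sentences about $d$-cuts translate effectively into MSO sentences about
finite labelled linear orders.

For a single scheme, satisfiability of $\varphi$ on a $d$-cut is an MSO
property: quantify over the $n$ valuations and write out the truth
definition.

It remains to treat an infinite set of schemes $(n,n)$, or of schemes
$(n,1)$. Replace $\mm$ by $\kk$ or by $\neg\kk\neg$, respectively. By (O3)
we may then allow any finite number of agents. Suppose that a set $Y_\alpha$
of states is given for each subformula $\kk\alpha$. If we read $\kk\alpha$
as $Y_\alpha$, one valuation of the letters of $\varphi$ determines the
values of all subformulas. Call the valuation {\em compatible} if it makes
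each such $\alpha$ true throughout $Y_\alpha$. Then $\varphi$ is satisfiable
on the $d$-cut iff the sets $Y_\alpha$ can be chosen so that
\begin{itemize}
\item some compatible valuation makes $\varphi$ true at $0$, and
\item whenever $a\notin Y_\alpha$, some compatible valuation makes $\alpha$
false at $a$.
\end{itemize}
For necessity, let $Y_\alpha$ be the set where $\kk\alpha$ holds. For
sufficiency, take the finitely many compatible valuations as agents. By
induction on subformulas, $\kk\alpha$ then holds exactly on $Y_\alpha$. The
condition above is again an MSO property.\qed
\end{proof}

\begin{theorem}\label{sat}
The logic $L(Q)$ is decidable iff $Q$ has only finitely many proper schemes.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{mso}. For the other, take $\varphi_P$ from
Lemma~\ref{sim}, and note that its values do not depend on the frame. We
claim that
\[
z_0\wedge\bigl(\kk\varphi_P\sss(z_h\wedge\kk\varphi_P)\bigr)
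\]
is satisfiable iff $P$ halts. If $P$ halts, use the valuations from (B) on
the frame $f(a)=a+T$. Conversely, if the formula is true at $a$, then
$\varphi_P$ holds on some interval $[a,b]$ with $z_h$ true at $b$. For a
non-halting $P$ this contradicts (A) and (C1).\qed
\end{proof}

In \cite{src} the clause of approach (v) is displayed for the transitive
frame, where {\em Since} is unbounded. Theorem~\ref{sat} holds for that
reading too. The undecidability proof is unchanged. A single scheme reduces
to $LTL$ with $n$ copies of each letter. Formulas without $\mm$, over any
finite number of agents, belong to one-variable first-order temporal logic
over $\mathbb N$ with finite domains, where satisfiability is decidable
\cite{hwz}.

For admissible rules, unanimity is no longer safe. The reason is that many
agents together can locate the end of every interval $[a,f(a)]$. As in
\cite{wz}, the substitution will be built from a finite computation.

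\begin{theorem}\label{nonuni}
If $Q$ is infinite, then admissibility in $L(Q)$ is $\Pi^0_1$-hard, already
for rules without $\mm$.
\end{theorem}

\begin{proof}
Consider a deterministic Turing machine with a tape infinite to the right.
The first cell carries a marker $\triangleright$. The marker is never erased
or written elsewhere, and the head never moves left from it. The machine
starts on this cell, and all other cells carry the blank $\sqcup$.

Let $\Gamma$ consist of the possible contents of a cell (a tape symbol, with
or without a control state) and one more symbol $*$. Let
$F:\Gamma^3\to\Gamma$ be the usual function giving the next content of the
middle one of three adjacent cells, with two changes. First, a right
neighbour carrying $\triangleright$ is treated as $\sqcup$, and so is the
left neighbour of a cell carrying $\triangleright$. Second,
$F(*,\sqcup,\sqcup)$ is $\triangleright$ with the initial control state. For
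$W\ge2$ define a sequence by
\[
\gamma_0:=*,\qquad\gamma_1,\dots,\gamma_W:=\sqcup,\qquad
\gamma_{a+W+1}:=F(\gamma_a,\gamma_{a+1},\gamma_{a+2}).
\]
The blocks $\gamma_{jW+1}\dots\gamma_{jW+W}$, $j\ge1$, are the successive
configurations on $W$ cells. If the head leaves these cells, it disappears.
So the machine halts iff, for some $W$, the sequence contains a symbol with
the halting control state.

Take letters $x$, $e$ and $z_\gamma$ for $\gamma\in\Gamma$. Put
\[
Z_\gamma:=\kk\Bigl(z_\gamma\wedge\bigwedge_{\delta\ne\gamma}\neg z_\delta\Bigr),
\qquad
J_\gamma:=\neg\kk\neg\bigl(\Diamond\nn\nn(e\wedge Z_\gamma)\wedge
\neg\nn\Diamond e\bigr).
\]
The formulas $Z_\gamma$ are pairwise incompatible and do not depend on the
agent. Suppose that $J_\gamma$ is true at $a$. Then for some agent
$e\wedge Z_\gamma$ is true at some $b\in[a+2,f(a)+2]$, while $e$ is false on
$[a+1,f(a+1)]$. So $f(a)+1\le f(a+1)<b\le f(a)+2$, and therefore
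\begin{equation}\label{jump}
f(a+1)=f(a)+1\quad\text{and}\quad Z_\gamma\text{ holds at }f(a)+2 .
\end{equation}
Let $H$ be the disjunction of all $Z_\gamma$ such that $\gamma$ contains the
halting control state. Define
\[
\mathrm{Step}:=\bigvee_{\alpha,\beta,\gamma\in\Gamma}
\bigl(Z_\alpha\wedge\nn Z_\beta\wedge\nn\nn Z_\gamma\wedge
J_{F(\alpha,\beta,\gamma)}\bigr),
\]
\[
\mathbf r:=\frac{x\to H\vee(\mathrm{Step}\wedge\nn x)}
{\neg(x\wedge Z_*\wedge\nn\Box Z_\sqcup)}\ .
\]
We show that $\mathbf r$ is admissible iff the machine does not halt.

Suppose that it halts. Fix $W$ and $T$ such that $\gamma_T$ contains the
halting control state. Put $\xi_0:=H$ and
$\xi_{t+1}:=H\vee(\mathrm{Step}\wedge\nn\xi_t)$. By induction,
$\xi_t\to\xi_{t+1}\in L(Q)$ for all $t$. Hence substituting $\xi_T$ for $x$
turns the premise into a theorem. Take the frame $f(a)=a+W-1$ and a scheme
from $Q$ with $n\ge T$. Let $Z_{\gamma_a}$ hold at each state $a$, and let
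$e$ be true for the agent $i$ at the state $i+W$ only. For $a<T$, the agent
$a+1$ shows that $\mathrm{Step}$ holds at $a$. Also $H$ holds at $T$. So
$\xi_T\wedge Z_*\wedge\nn\Box Z_\sqcup$ holds at $0$, and $\mathbf r$ is not
admissible.

Suppose that the machine does not halt, but some $\sigma$ turns the premise
into a theorem and the conclusion into a non-theorem. By (O2) the latter
formula, say of depth $d$, is false at the state $0$ of a model $\cm$ for an
agent $i$. It stays false if we add $1$ to $f(b)$ for all $b>f^d(0)$. So we
may assume that $f(b+1)>f(b)+1$ for some $b$.

Work in $\cm^\sigma$, where the premise holds everywhere, and put
$W:=f(0)+1$. We claim that for every $a$:
\begin{quote}
$x$ is true at $a$ for the agent $i$, \ $f(a)=a+W-1$, \ and $Z_{\gamma_c}$
holds at $c$ for all $c\le a+W$.
\end{quote}
For $a=0$ this follows from the failure of the conclusion, since
$f(1)\ge W$. Assume the claim for $a$. As the machine does not halt, $H$ is
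false at $a$. So the premise gives $\nn x$ and $\mathrm{Step}$ at $a$ for
the agent $i$. Since $W\ge2$, the true disjunct of $\mathrm{Step}$ is the
one for $(\gamma_a,\gamma_{a+1},\gamma_{a+2})$. Now (\ref{jump}) gives the
claim for $a+1$. Thus the frame is uniform, a contradiction.\qed
\end{proof}

\section{Applications: knowledge by majority}

For a rational $\theta$ with $0<\theta<1$, let
$Q_\theta:=\{(n,\lfloor\theta n\rfloor+1):n\ge1\}$. Then $\mm\alpha$ says
that the share of agents accepting $\alpha$ exceeds $\theta$. Simple
majority is the case $\theta=1/2$. The resulting logic is no harder than
classical propositional logic, and yet its admissible rules cannot even be
enumerated.

\begin{theorem}
Let $m\ge1$ and let $\theta\in(0,1)$ be rational. The logic $L_m(Q_\theta)$
is coNP-complete, and its admissibility problem is $\Pi^0_1$-complete. Its
admissible rules have no recursively enumerable basis. No computable
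function of a non-admissible rule bounds the number of agents needed for a
witness.
\end{theorem}

\begin{proof}
The logic is coNP-hard because it is conservative over classical logic. To
put satisfiability in NP, we use the small-support argument known from
probability logic \cite{fhm}. Let $\varphi$ be true at $0$ for some agent.
Consider the pairs $(\alpha,a)$ where $\alpha$ is a subformula and
$0\le a\le m(\dep(\varphi)-\dep(\alpha))$. Their number $D$ is polynomial,
and each agent has a vector of truth values in $\{0,1\}^D$.

By Carath\'eodory's theorem, the mean of these vectors is a convex
combination, with positive weights, of at most $D+1$ of them. The formula
$\kk\alpha$ is true at $a$ iff the coordinate $(\alpha,a)$ of the mean is
$1$, that is, iff it is $1$ in all chosen vectors. The formula $\mm\alpha$
is true at $a$ iff this coordinate of the mean exceeds $\theta$. Some chosen
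vector has $1$ at $(\varphi,0)$.

So we guess at most $D+1$ vectors, agreeing on the formulas $\mm\alpha$, one
of which has $1$ at $(\varphi,0)$. We check the truth clauses for all
connectives except $\mm$ directly. The clauses for $\mm$ are linear
inequalities in positive weights with sum $1$, and their solvability is
tested in polynomial time. A solvable system has a rational solution, say
with common denominator $n$. Taking each vector $n$ times its weight gives a
model of $\varphi$ with $n$ agents.

The set $Q_\theta$ is computable, and its schemes are proper for large $n$.
So admissibility is $\Pi^0_1$-complete by Theorem~\ref{main}. Since the
logic is decidable, a recursively enumerable basis would make the set of
admissible rules recursively enumerable. A computable bound on the number of
agents would make it decidable, by Lemmas \ref{crit} and
\ref{upper}(i).\qed
\end{proof}

The equal treatment of agents matters in Theorem~\ref{main}. Let a
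{\em general scheme} be a pair $(n,\mathcal G)$, where $\mathcal G$ is an
upward closed family of subsets of $[n]$ with $[n]\in\mathcal G$ and
$\emptyset\notin\mathcal G$. Let $\mm\alpha$ be true at $a$ iff
$\val\alpha_a\in\mathcal G$. General schemes include all proper ones, and
still the following holds.

\begin{theorem}
For each $m\ge1$, admissibility is decidable in the logic of all general
schemes on the uniform frame with measure $m$.
\end{theorem}

\begin{proof}
Lemma~\ref{crit} holds with the same proof. In $\tau$ and in (\ref{minor})
we replace the quota conditions by membership in the respective families. We
also add to $\tau$ the conjuncts $\neg\kk\neg\rho_j$, which make $\pi$ onto.

Add $\mm\top$, $\mm\bot$ and their subformulas to $\Sigma$. Let $\Sigma_0$
consist of the formulas of $\Sigma$ beginning with $\kk$ or $\mm$. Fix $g$
and a word $Y_0\dots Y_\ell$ of subsets of $\Sigma_0$. A {\em thread} is a
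sequence of types $t_0\to\dots\to t_\ell$ that begins and ends with $t_g$,
such that $t_a\cap\Sigma_0=Y_a$ and $\kk\alpha\in t_a$ implies
$\alpha\in t_a$. A witness exists iff for some $g$ and some word:
\begin{enumerate}
\item some thread omits $\psi$ at some position;
\item if $\kk\alpha\in\Sigma_0\setminus Y_a$, then some thread omits
$\alpha$ at $a$;
\item if $\mm\alpha\in Y_a$ and $\mm\beta\in\Sigma_0\setminus Y_b$, then
some thread contains $\alpha$ at $a$ and omits $\beta$ at $b$.
\end{enumerate}
Indeed, on a long enough interval the agents of a witness give such threads;
condition 3 holds because $\mathcal G$ is upward closed. Conversely, take
all threads as agents, extended by $t_g$ in both directions. Let
$\mathcal G$ be the upward closure of the sets of threads
$\{t:\alpha\in t_a\}$ with $\mm\alpha\in Y_a$. By condition 3,
$\{t:\beta\in t_b\}\in\mathcal G$ iff $\mm\beta\in Y_b$. Applied to
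$\mm\top$ and $\mm\bot$ at position $0$, this shows that $\mathcal G$ is a
general scheme. By induction, truth agrees with membership in types, so we
have a witness. Conditions 1--3 form an MSO property of the word, and hence
their satisfiability is decidable.\qed
\end{proof}

\section{Open problems}

Our classification covers all sets of quota schemes, and the last theorem
shows that it does not extend literally to general schemes. It would be
interesting to describe the classes of general schemes with decidable
admissibility. A second question is whether admissibility of rules with
coefficients is decidable in $L_m(Q)$ when $Q$ consists of all schemes
$(n,n)$. Finally, the algorithm of Lemma~\ref{mso} goes through MSO, and we
have not determined the exact complexity of the decidable logics $L(Q)$.

\end{document}
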